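\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\cD}{\mathcal D}
\newcommand{\m}{\mathbf m}
\newcommand{\sign}{\operatorname{sign}}

\title{A Short Proof of Faster Convergence with Multiway Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit smooth convex minimization when the learner sees only comparisons.
Saha, Feldman, Koren and Mansour bound the number of rounds of normalized
gradient descent by $O\big(\frac{d}{\min\{m,d\}\epsilon}\big)$ when a round
consists of $m$ parallel duels, and by
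$O\big(\frac{d}{\min\{\log m,d\}\epsilon}\big)$ when it reveals the best of $m$
points. We give one short, self-contained proof of both rates. The existing
analysis estimates the probability that a comparison disagrees with the
gradient, and it relies on independence of the observed signs. Ours needs
neither. However the signs are chosen, the mean of the gradient estimate lies in
a fixed ball. The feedback makes this mean nearly extreme in the direction of
the gradient, and hence nearly parallel to the gradient. One scalar recursion
then bounds the expected error.
\end{abstract}

\section{Introduction}

Most methods of convex optimization presume access to gradients or to function
values. When the objective expresses a person's taste, neither is available. An
algorithm can only display some candidates and ask which is preferred.

\textbf{Optimization with Multiway Preferences.}
Following \citet{YJ09} and \citet{JNR12}, \citet{SKM21} studied normalized
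gradient descent (NGD) driven by single duels. Their rate for a $\beta$-smooth
convex function in dimension $d$ is $O(d\beta D/\epsilon)$, where $D$ bounds the
initial squared distance to a minimizer. \citet{SFKM24} asked what is gained
from larger queries. Their main theorem says that $m\le d$ parallel duels divide
the number of rounds by $m$. A companion theorem says that learning the winner
among $m\le 2^d$ points divides it by $\log m$. These are Theorems~1 and~5 in
the arXiv version, and they are our subject.

\textbf{The Existing Proof and Its Limitations.}
The original analysis first computes the mean of the ideal estimate
$\sign(\nabla f(w)^\top u)\,u$, where $u$ is a random direction. It then bounds
the probability that a real comparison returns a different sign, using a
Gaussian small-ball estimate and a $\chi^2$ tail bound. The resulting bias is
carried through an expansion of all pairwise inner products in the batch, and is
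removed by a calculation from \citet{SKM21}. Winner feedback requires a second
version of the bias lemmas.

Three points in that argument need further work. The bias is controlled through
the distance of every iterate to the minimizer, although only the initial
distance is assumed bounded. The last step argues that some iterate is good,
which does not yet bound the expected error. Finally, the signs read off a
winner are treated as independent, although the oracle chooses them jointly.

\textbf{Our Approach: Estimates That Hold for Arbitrary Signs.}
Both algorithms step along an average $g$ of signed random unit vectors. We
bound the size of $g$ without asking how the signs were produced. In particular
$\|\E g\|\le c$, where $c$ is the mean absolute value of a coordinate of a random
unit vector. The feedback enters once, to show that $n^\top\E g$ is almost $c$
for the unit gradient $n$. These two facts force $\E g$ to be close to $cn$. We
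therefore never need to know how often an individual sign is wrong.

\textbf{Related Works and Borrowed Ideas.}
The algorithms are those of \citet{SFKM24}. Measuring the progress of NGD by the
distance from the minimizer to the current supporting hyperplane is classical
\citep[Section~3.2]{N03}. The inequality we use for the better of two probes is
in the spirit of \citet{BGR20}. The bound $\|\E g\|\le c$ for duels appears in
\citet[Proposition~5.1]{B26}, who also applies it to minibatches, with regret
measured against the mean comparison direction itself. Passing from nearly
maximal correlation to small distance is familiar from one-bit compressed
sensing \citep{PV13}. Fourth-moment recursions are familiar from stochastic
gradient descent \citep{BM11}, and comparison with Gaussian moments is standard.
Our contribution is to combine these devices into a short complete proof.

Among recent works, \citet{RRM26} extend the single-duel analysis to manifolds
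and sharpen its constants. \citet{RM26} and \citet{L26} obtain accelerated rates
for unconstrained problems, using more elaborate algorithms with sequential
comparisons. The latter discusses batching as a possible extension. We know of
no other proof of the two multiway theorems.

\paragraph{Our contributions.}
\begin{enumerate}
\item We prove the batched rate from one elementary lemma and one recursion
(Theorem~\ref{thm:batch}). The algorithm and learning rate are the original
ones. The guarantee is in expectation, on any closed convex domain, and only the
initial distance is assumed bounded.
\item We obtain the rate for winner feedback by checking a single inequality and
reusing the rest of the proof (Theorem~\ref{thm:battle}).
\item The printed statements need three small repairs, concerning boundary
minimizers, the scale of the perturbation, and a normalization
(Remarks~\ref{rem:batch} and~\ref{rem:battle}). Appendix~\ref{app} shows that
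the statements are false without them.
\end{enumerate}
The strongly convex refinements, noisy extensions and lower bounds of
\citet{SFKM24} are separate results, and we do not treat them here.

\section{Preliminaries and Problem Statement}

\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\Pi_\cD$ for the projection onto
$\cD$, and $\|X\|_{L^2}=(\E X^2)^{1/2}$ for a real random variable $X$. We set
$\sign(0)=1$. A \emph{random direction} is a uniformly distributed unit vector
$u\in\R^d$. The number
\[
c:=\E|b^\top u|
\]
is the same for all unit vectors $b$. The symbol $\E_t$ denotes expectation
given everything that happened before round $t$.

\subsection{Problem Setup}

Let $\cD\subseteq\R^d$ be closed and convex. The algorithms may probe just
outside $\cD$, so we take $f$ to be defined on $\R^d$. It is convex and
$\beta$-smooth, that is,
\begin{equation}\label{eq:smooth}
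0\le f(y)-f(x)-\nabla f(x)^\top(y-x)\le\tfrac\beta2\|y-x\|^2
\qquad\text{for all }x,y.
\end{equation}
Applying the lower bound at $w-a$ and the upper bound at $w-b$ shows what one
comparison reveals:
\begin{equation}\label{eq:compare}
f(w-a)\le f(w-b)\quad\Longrightarrow\quad
\nabla f(w)^\top a\ \ge\ \nabla f(w)^\top b-\tfrac\beta2\|b\|^2 .
\end{equation}

\textbf{Batched Sign Feedback:} A query consists of $m$ pairs $(x^i,y^i)$. The
answer is the list of signs $\sign(f(x^i)-f(y^i))$.

\textbf{Battling Feedback:} A query consists of at most $m$ points. The answer
is the index of a point of least value, with ties broken arbitrarily.

\textbf{Objective.} Let $x^*$ minimize $f$ over $\cD$. Given $\epsilon,D>0$ and
$w_1\in\cD$ with $\|w_1-x^*\|^2\le D$, we want to use few queries to find a
point of $\cD$ whose expected value is at most $f(x^*)+\epsilon$.

\section{Convex Optimization with Batched Sign Feedback}

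We recall the algorithm and prove its guarantee in Section~\ref{sec:alg}. The
one lemma that the proof needs is established in Section~\ref{sec:lem}. We
assume $m\le d$; with a larger batch, use only $d$ of the pairs.

\subsection{The Algorithm and Its Analysis: Batched-NGD}\label{sec:alg}

Each round draws $m$ directions, orients each of them by a duel, and takes a
projected step against their average. One more comparison keeps $\m_t$ equal to
the best iterate so far.

\begin{algorithm}[ht]
\caption{\textbf{Batched-NGD} \citep{SFKM24}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $w_1\in\cD$, learning rate $\eta$, perturbation $\gamma$,
horizon $T$, batch size $m$. Set $\m_1=w_1$.
\FOR{$t=1,\dots,T$}
\STATE Draw independent random directions $u_t^1,\dots,u_t^m$.
\STATE Query $o_t^i=\sign\big(f(w_t+\gamma u_t^i)-f(w_t-\gamma u_t^i)\big)$ for
$i=1,\dots,m$.
\STATE Set $g_t=\frac1m\sum_i o_t^iu_t^i$ and $w_{t+1}=\Pi_\cD(w_t-\eta g_t)$.
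\STATE Compare $\m_t$ with $w_{t+1}$, and let $\m_{t+1}$ be the better one.
\ENDFOR
\STATE Return $\m_{T+1}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Convergence of Batched-NGD for $\beta$-Smooth Functions]
\label{thm:batch}
Let $1\le m\le d$, and run Algorithm~\ref{alg} with
\begin{equation}\label{eq:params}
\eta=\frac{m\sqrt\epsilon}{20\sqrt{d\beta}},\qquad
0<\gamma\le\frac{(\epsilon/\beta)^{3/2}}{800\sqrt d\,D},\qquad
T=\Big\lceil\frac{400\,d\beta D}{m\epsilon}\Big\rceil .
\end{equation}
It makes $2T$ queries, and
\[
\E[f(\m_{T+1})]-f(x^*)\le\epsilon+\|\nabla f(x^*)\|\sqrt{\epsilon/\beta}.
\]
In particular, the expected error is at most $\epsilon$ whenever $\cD$ contains
a global minimizer of $f$.
\end{thm}

The following lemma holds everything we need to know about random directions. It
does not involve $f$.

\begin{lem}[Averages with Arbitrary Signs]\label{lem}
Let $u^1,\dots,u^m$ be independent random directions, with $m\le d$. Let
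$g=\frac1m\sum_i o^iu^i$, where the signs $o^i\in\{\pm1\}$ may depend on all the
directions in any way. Then $c\ge\sqrt{2/(\pi d)}$, and for every $z\in\R^d$,
\[
\text{\rm(a) }\ \|\E g\|\le c,\qquad
\text{\rm(b) }\ \E(g^\top z)^2\le\frac{\|z\|^2}{d},\qquad
\text{\rm(c) }\ \big(\E\|g\|^4\big)^{1/2}\le\frac7m .
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
If $\epsilon\ge\beta D$, then $w_1$ already meets the bound by
\eqref{eq:smooth}. So assume $\epsilon<\beta D$. Write $z_t=w_t-x^*$,
$\nabla_t=\nabla f(w_t)$, $\bar g_t=\E_t g_t$ and
$\theta=16\beta\gamma/\epsilon$.

\medskip\noindent\textbf{(i) The feedback.}
The point $w_t-\gamma o_t^iu_t^i$ is the better of $w_t\pm\gamma u_t^i$. Hence
\eqref{eq:compare} gives
$o_t^i\,\nabla_t^\top u_t^i\ge|\nabla_t^\top u_t^i|-\beta\gamma/2$. Averaging
yields, with room to spare,
\begin{equation}\label{eq:feedback}
\nabla_t^\top\bar g_t\ \ge\ c\|\nabla_t\|-4\beta\gamma .
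\end{equation}
We use nothing else about the signs.

\medskip\noindent\textbf{(ii) The mean step.}
Call round $t$ \emph{active} if $f(w_s)-f(x^*)>\epsilon/2$ for all $s\le t$.
This is decided before the directions of round $t$ are drawn. In an active
round, convexity gives $\nabla_t^\top z_t>\epsilon/2$, so we may define
\[
n_t=\frac{\nabla_t}{\|\nabla_t\|},\qquad
p_t=n_t^\top z_t>\frac{\epsilon}{2\|\nabla_t\|}.
\]
By Lemma~\ref{lem}(a) and \eqref{eq:feedback},
\[
\|\bar g_t-cn_t\|^2\le 2c\,(c-n_t^\top\bar g_t)
\le\frac{8c\beta\gamma}{\|\nabla_t\|}\le\theta cp_t .
\]
The Cauchy--Schwarz and AM--GM inequalities now give
\begin{equation}\label{eq:drift}
2\bar g_t^\top z_t\ \ge\ 2cp_t-2\sqrt{\theta cp_t}\,\|z_t\|
\ \ge\ cp_t-\theta\|z_t\|^2 .
\end{equation}

\medskip\noindent\textbf{(iii) The recursion.}
Let $X_1=\|z_1\|^2$. If round $t$ is active, put
\[
X_{t+1}=\|z_{t+1}\|^2+\eta c\sum_{s\le t}p_s,\qquad
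\xi_t=2\eta(\bar g_t-g_t)^\top z_t ,
\]
and otherwise put $X_{t+1}=\xi_t=0$. All these variables are bounded, and
$\|z_t\|^2\le X_t$ in active rounds. Projection does not increase the distance
to $x^*$, so $\|z_{t+1}\|^2\le\|z_t\|^2-2\eta g_t^\top z_t+\eta^2\|g_t\|^2$.
With \eqref{eq:drift} this gives
\[
0\le X_{t+1}\le(1+\eta\theta)X_t+\xi_t+\eta^2\|g_t\|^2 ,
\]
which also holds trivially in inactive rounds. We have $\E_t\xi_t=0$, so $\xi_t$
is orthogonal to $X_t$ in $L^2$. Moreover $\E_t\xi_t^2\le4\eta^2X_t/m$ by
Lemma~\ref{lem}(b) and $m\le d$. Let $a_t=\|X_t\|_{L^2}\ge\E X_t$. The triangle
inequality and Lemma~\ref{lem}(c) yield
\begin{equation}\label{eq:rec}
a_{t+1}\le\sqrt{(1+\eta\theta)^2a_t^2+\frac{4\eta^2}{m}a_t}+\frac{7\eta^2}{m}
\le(1+\eta\theta)a_t+\frac{9\eta^2}{m}.
\end{equation}
By \eqref{eq:params} we have $a_1\le D\le T\eta^2/m$ and
$\eta\theta\le m\epsilon/(1000\,d\beta D)<0.001$. Hence
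$\eta\theta T\le0.401<\ln\frac32$, and unrolling \eqref{eq:rec} gives
\[
a_{T+1}\le e^{\eta\theta T}\Big(a_1+\frac{9T\eta^2}{m}\Big)
\le\frac{15T\eta^2}{m}.
\]

\medskip\noindent\textbf{(iv) The error.}
Let $P=\min_{t\le T}p_t$ if round $T$ is active, and $P=0$ otherwise. Since
$0\le\eta cTP\le X_{T+1}$,
\[
\|P\|_{L^2}\le\frac{15\eta}{mc}
\le\frac34\sqrt{\frac\pi2}\sqrt{\frac\epsilon\beta}\le\sqrt{\frac\epsilon\beta}.
\]
In an active round, the point $y=x^*+p_tn_t$ satisfies $\nabla_t^\top(y-w_t)=0$.
So \eqref{eq:smooth}, applied first at $w_t$ and then at $x^*$, gives
$f(w_t)\le f(y)\le f(x^*)+\|\nabla f(x^*)\|p_t+\frac\beta2p_t^2$. If round $T$ is
inactive, some iterate has error at most $\epsilon/2$. In both cases the best
iterate satisfies
\[
f(\m_{T+1})-f(x^*)\le\tfrac\epsilon2+\|\nabla f(x^*)\|\,P+\tfrac\beta2P^2 .
\]
Taking expectations completes the proof.
\end{proof}

\begin{rem}[Relation to the Original Statement]\label{rem:batch}
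Theorem~1 of \citet{SFKM24} has the same algorithm, learning rate and order of
$T$. (It writes $\tilde w_{T+1}$ for the returned point.) Two details differ.

First, it claims error $\epsilon$ without mentioning $\nabla f(x^*)$. Its proof
takes $\nabla f(x^*)=0$ when bounding $f(x^*+\sqrt{2\epsilon/\beta}\,n)$ by
$f(x^*)+\epsilon$. In that case our bound is exactly $\epsilon$. Without that
condition, no algorithm has the claimed guarantee.

Second, its perturbation is
\[
\gamma_0=\frac{\sqrt2\,(\epsilon/\beta)^{3/2}}{960\sqrt{\log480}\;d^{3/2}D^2},
\]
where $D$ is a distance in the proof but a squared distance in the statement. If
$D^2$ is read as the squared distance, then $\gamma_0$ always satisfies
\eqref{eq:params}, with a factor $d$ to spare. Read literally, it satisfies
\eqref{eq:params} whenever $D\ge1/(2d)$, and the literal statement fails as
$D\to0$. Both counterexamples are in Appendix~\ref{app}.
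\end{rem}

\subsection{Proof of the Key Lemma}\label{sec:lem}

\begin{proof}[Proof of Lemma~\ref{lem}]
For any signs, $|g^\top z|\le\frac1m\sum_i|z^\top u^i|$. Each $|z^\top u^i|$ has
mean $c\|z\|$ and second moment $\|z\|^2/d$. This gives (b) by Jensen's
inequality, and (a) by taking $z=\E g$.

Write $u^i=Z^i/\|Z^i\|$ for independent standard Gaussian vectors $Z^i$, and let
$\mu=\E\|Z^1\|$. Length and direction are independent, so
$\mu c=\E|N(0,1)|=\sqrt{2/\pi}$. Since $\mu\le\sqrt d$ and $c\le1/\sqrt d$, we
get $c\ge\sqrt{2/(\pi d)}$ and $\mu^2\ge2d/\pi$.

For (c), let $q=d+1$ and fix $v\in\{\pm1\}^m$. The vector $\mu\sum_iv_iu^i$ is
the conditional mean, given the directions, of $\sum_iv_iZ^i\sim N(0,mI_d)$.
Jensen's inequality and the formula for the $q$-th moment of a $\chi^2_d$
variable give
\[
\E\Big\|\sum_iv_iu^i\Big\|^{2q}
\le\Big(\frac m{\mu^2}\Big)^q d(d+2)\cdots(3d)
\le\Big(\frac{2dm}{\mu^2}\Big)^q\le(\pi m)^q ,
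\]
where the middle step is AM--GM. The vector $mg$ is always one of these
$2^m\le2^q$ signed sums. Adding their moments gives
$\E\|mg\|^{2q}\le(2\pi m)^q$. Since $q\ge2$, we conclude that
$(\E\|g\|^4)^{1/2}\le(\E\|g\|^{2q})^{1/q}\le2\pi/m$.
\end{proof}

\section{Convex Optimization with Battling Feedback}

With winner feedback, each sign may depend on all the directions.
Lemma~\ref{lem} already allows this, so only step (i) has to be redone.

\subsection{The Algorithm and Its Analysis: Battling-NGD}

Let $m\ge2$ and $\ell=\min\{\lfloor\log_2m\rfloor,d\}$. In round $t$,
Battling-NGD \citep{SFKM24} draws independent random directions
$u_t^1,\dots,u_t^\ell$ and queries the $2^\ell\le m$ points
\[
S_t=\Big\{w_t-\frac{\gamma}{\sqrt\ell}\sum_{i=1}^\ell v_iu_t^i\ :\
v\in\{\pm1\}^\ell\Big\}.
\]
It sets $g_t=\frac1\ell\sum_io_t^iu_t^i$, where $(o_t^1,\dots,o_t^\ell)$ is the
sign vector $v$ of the winner. It then updates $w_t$ and $\m_t$ as in
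Algorithm~\ref{alg}.

\begin{thm}[Convergence of Battling-NGD for $\beta$-Smooth Functions]
\label{thm:battle}
Run Battling-NGD with the parameters \eqref{eq:params}, with $\ell$ in place of
$m$. It makes $2\lceil400\,d\beta D/(\ell\epsilon)\rceil$ queries, and its
output satisfies the error bound of Theorem~\ref{thm:batch}.
\end{thm}

\begin{proof}
Let $h_t=\frac1\ell\sum_i\sign(\nabla_t^\top u_t^i)\,u_t^i$. The winner
$w_t-\gamma\sqrt\ell\,g_t$ is at least as good as the point
$w_t-\gamma\sqrt\ell\,h_t\in S_t$. So \eqref{eq:compare} gives
\[
\nabla_t^\top g_t\ \ge\ \nabla_t^\top h_t-\tfrac12\beta\gamma\sqrt\ell\,\|h_t\|^2 .
\]
Here $\E_t[\nabla_t^\top h_t]=c\|\nabla_t\|$, and $\E_t\|h_t\|^2\le7/\ell$ by
Lemma~\ref{lem}(c). Thus \eqref{eq:feedback} holds, and the rest of the proof of
Theorem~\ref{thm:batch} applies with $\ell$ in place of $m$.
\end{proof}

\begin{rem}[Normalization]\label{rem:battle}
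\citet{SFKM24} query the same set $S_t$, but they absorb the factor
$1/\sqrt\ell$ into the directions. This also shortens their step by a factor
$\sqrt\ell$. Theorem~\ref{thm:battle} restores that factor, without which the
claimed rate fails (Appendix~\ref{app}). Remark~\ref{rem:batch} applies here as
well, their perturbation being $\gamma_0/\ell^{3/2}$.
\end{rem}

\section{Perspective}

Both multiway speedups come from the same two facts. An average of $k\le d$
random directions has squared length $O(1/k)$ under any choice of signs. Signs
that nearly maximize the correlation with the gradient also align the mean step
with it. Any feedback model that supplies $k$ signs satisfying
\eqref{eq:feedback}, and allows the best iterate to be retained, therefore gains
a factor $k$. It would be interesting to know whether this also leads to a short
analysis of a battling version of the accelerated method of \citet{L26}.

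\appendix

\section{Counterexamples for Remarks~\ref{rem:batch} and~\ref{rem:battle}}
\label{app}

The proofs above do not use these examples. They show that each departure from
the printed statements is needed.

\textbf{Boundary Minimizers.}
Let $\cD$ be the unit disc in $\R^2$, with $w_1=0$ and $D=\beta=1$. Let
$f(x)=L\,e^\top x$ for a unit vector $e$ and $L>0$, so that $x^*=-e$. Once its
random seed is fixed, an algorithm with a bounded number of queries has finitely
many possible outputs. For uniformly random $e$ it therefore misses $x^*$ almost
surely. Hence some $e$ gives a positive expected error at $L=1$. The feedback
does not depend on $L$, so the expected error is proportional to $L$ and exceeds
$\epsilon$ for large $L$.

\textbf{The Literal Perturbation for Small $D$.}
Take $d=m=\beta=1$ and $\cD=\R$. Let $f(x)=x^2/2$ for $x\ge0$ and $f(x)=x^2/8$
for $x<0$. Let $w_1=-\sqrt D$ and $\epsilon=D/16$. Then $\eta=\sqrt D/80$, while
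$\gamma_0$ is a constant multiple of $D^{-1/2}$. So
$-\gamma_0/3+\eta<w_1$ for small $D$. For $-\gamma_0/3<w<0$ we have
$f(w+\gamma_0)>f(w-\gamma_0)$, and the algorithm steps to the left. From
$w\le-\gamma_0/3$ it cannot reach $w_1$ in one step. Thus no iterate exceeds
$w_1$, and the error remains $f(w_1)=2\epsilon$ for every $T$.

\textbf{The Printed Battling Step.}
The printed step is $\eta g_t/\sqrt\ell$ in our notation. By
Lemma~\ref{lem}(c), its expected length is at most
$\sqrt7\,\eta/\ell=\sqrt{7\epsilon/(400\,d\beta)}$. Take $m=2^d$, $\cD=\R^d$,
$f(x)=\|x\|^2/2$, $\|w_1\|=D=\beta=1$ and $\epsilon=1/4$. The claimed number of
rounds is then $O(1)$, so the expected length of the whole trajectory tends to
$0$ as $d\to\infty$. Since $f(w)\ge\frac12-\|w-w_1\|$, the expected error tends
to $1/2>\epsilon$.

\end{document}
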